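\documentclass[a4paper,11pt,reqno]{amsart}

\usepackage{natbib,amssymb}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\ci{\!\perp\!}
\def\ra{\rightarrow}
\def\la{\leftarrow}

\begin{document}

\title[]{Learning Sparse Alternative Acyclic Directed Mixed Graphs Is Hard, Even Under Faithfulness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how hard it is to compare and to learn alternative acyclic directed mixed graphs, which extend Andersson-Madigan-Perlman chain graphs. Under faithfulness and bounded degree, polynomially many independence tests suffice to learn such chain graphs, and also maximal ancestral graphs. We show that this fails for the alternative graphs: For every $c<2$, there is a degree bound under which $\Omega(c^n)$ tests are needed on $n$ nodes. Moreover, learning a graph of bounded degree is NP-hard under randomized reductions from the exact covariance matrix of a faithful Gaussian distribution, and it is NP-hard even when the separating sets are given. We also characterize Markov equivalence and prove that deciding it is coNP-complete. Finally, we show that the causal interpretation of the graphs helps. For generic linear structural equations of bounded degree, the separating sets can be computed from the covariance matrix in polynomial time. For simple graphs with sufficiently non-Gaussian errors, the graph itself can be computed in polynomial time.
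\end{abstract}

\maketitle

\section{\bf Introduction}

Alternative acyclic directed mixed graphs (ADMGs) have directed and undirected edges, and only directed cycles are excluded. \citet{Pena2016} obtained them by relaxing Andersson-Madigan-Perlman chain graphs (AMP CGs) \citep{Andersson2001}, and interpreted them in two ways. Under the Markov interpretation, they represent conditional independences. Under the causal interpretation, they represent structural equations whose additive errors form a Markov network. They can identify causal effects that the original ADMGs, which have bidirected edges, cannot \citep{Pena2016,PenaBendtsen2017}. To benefit from this, one needs the graph. The learning algorithm of \citet{Pena2016} reads an exponentially long list of (in)dependences and searches the graphs exhaustively. Hereinafter, ADMG means alternative ADMG.

Experience with other families suggests that one can do much better. Suppose that the distribution is faithful to a graph of bounded degree. Then, polynomially many independence tests suffice for directed acyclic graphs (DAGs) \citep{Spirtes2000} and for AMP CGs \citep{Pena2014}. \citet{Claassen2013} prove the same for maximal ancestral graphs, and conclude that learning sparse causal models is not NP-hard, even with latent variables and selection bias. \citet{MeekSadeghi2026} extend constraint-based learning to a large family of mixed graphs, whose separation criterion is not the AMP one. Likewise, Markov equivalence can be decided in polynomial time for DAGs, AMP CGs, maximal ancestral graphs and the original ADMGs \citep{VermaPearl1990,Andersson2001,Ali2009,HuEvans2020}.

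In this paper, we show that none of this carries over to ADMGs. Our main results are the following three. All of them hold under faithfulness and with Markov blankets of bounded size.
\begin{itemize}
\item For every $c<2$ and a suitable bound on the blankets, every learning algorithm needs $\Omega(c^n)$ independence tests on $n$ nodes. Thus, trying all the conditioning sets is essentially optimal (Theorem \ref{the:queries}).
\item Unless NP = RP, no polynomial time algorithm of any kind learns the graph from the exact covariance matrix of a Gaussian distribution (Theorem \ref{the:covariance}).
\item Even if the separating sets are given, assembling them into a graph is NP-hard (Theorem \ref{the:assembly}).
\end{itemize}
The first two rest on a structural fact. A sparse ADMG can represent the separations of a fixed undirected graph (UG) plus exactly one more, whose conditioning set is almost arbitrary (Theorem \ref{the:hidden}). We also show that Markov equivalence is coNP-complete, and that the causal interpretation allows for polynomial time algorithms that bypass independence tests.

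The closest negative results that we know of concern other situations. The NP-hardness result of \citet{Chickering2004} uses distributions that are not faithful to any DAG. The lower bounds on the number of tests by \citet{Korhonen2024} and \citet{Franquesa2026} are polynomial when the degree is bounded, and those by \citet{Harviainen2026} need an oracle that errs. \citet{MogensenHansen2022} and \citet{Mogensen2023} prove that Markov equivalence is coNP-complete for the cyclic graphs that represent local independence between stochastic processes, which have a different and asymmetric separation criterion.

The paper proceeds as follows. Section \ref{sec:preliminaries} fixes the notation. Section \ref{sec:equivalence} studies Markov equivalence. Section \ref{sec:markov} presents the hardness results for learning, and Section \ref{sec:causal} the algorithms under the causal interpretation. Section \ref{sec:discussion} discusses what remains open. All the proofs are in the appendix.

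\section{\bf Preliminaries}\label{sec:preliminaries}

Graphs and distributions are over a set $V$ of $n$ nodes, and we write $v$ for $\{v\}$. An ADMG $G$ has no loops and no directed cycles, and two nodes may be joined by a directed edge, an undirected edge or both. It is simple if no pair is joined by both. The parents, children and neighbours (via undirected edges) of the nodes in $X \subseteq V$ are denoted by $Pa_G(X)$, $Ch_G(X)$ and $Ne_G(X)$. Square brackets add the set itself, e.g. $Pa_G[X] = X \cup Pa_G(X)$. The ancestors $An_G(X)$ and descendants $De_G(X)$ refer to directed paths and include $X$. A set $S$ is ancestral if $An_G(S)=S$. We write $G_S$ for the subgraph induced by $S$, and $G^u$ for the UG formed by the undirected edges of $G$.

Given an UG $U$, the marginal graph $U^S$ has node set $S$, and it joins two nodes when $U$ has a path between them with no interior node in $S$. The graphs $U$ and $U^S$ have the same separations among subsets of $S$, and $(U^S)^{S'}=U^{S'}$ for $S' \subseteq S$.

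A route is a sequence of consecutive edges, with repetitions allowed. An interior occurrence of a node $v$ is a collider if it has the form $\ra v \la$, $\ra v \,-$ or $-\, v \la$. The route is connecting given $Z$ if its colliders are in $Z$ and all its other occurrences of nodes are outside $Z$. For disjoint sets, we write $X \ci_G Y | Z$ if no such route joins $X$ and $Y$. The set of these separations, with $X$ and $Y$ non-empty and taken up to symmetry, is denoted by $I(G)$. It is a graphoid, i.e. it satisfies symmetry, decomposition, weak union, contraction and intersection \citep[Theorem 1]{LauritzenSadeghi2018}. Two ADMGs $G$ and $H$ are Markov equivalent if $I(G)=I(H)$. A distribution is faithful to $G$ if its independences are exactly $I(G)$. Two nodes are separable if some set separates them.

We mostly use an equivalent criterion. Let $S$ be ancestral. A {\em link} in $S$ between distinct nodes $u, v \in S$ consists of $u' \in Ch_G[u] \cap S$, $v' \in Ch_G[v] \cap S$, and an undirected route from $u'$ to $v'$ that has no interior node in $S$. The route may have no edges, in which case $u'=v'$, and it can always be shortened to a path. Let $M_G(S)$ denote the UG over $S$ that joins the linked pairs. This is the augmented marginal extended subgraph of \citet{Pena2016}, whose Theorems 1-3 state that
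\begin{equation}\label{eq:criterion}
X \ci_G Y | Z \iff Z \text{ separates } X \text{ from } Y \text{ in } M_G(An_G(X \cup Y \cup Z)).
\end{equation}
In particular, a separation can be checked in polynomial time.

The neighbours of a node in $M_G(V)$ form its Markov blanket. We measure sparsity by the size $\Delta(G)$ of the largest blanket. It is the same for Markov equivalent graphs. It bounds the number of nodes that are adjacent to, or inseparable from, any node. Conversely, $\Delta(G) \leq (d+1)^3$ if $G$ has maximum degree $d$.

Finally, the causal interpretation of $G$ is the system of equations
\begin{equation}\label{eq:sem}
V = \beta V + \epsilon,
\end{equation}
where $\beta_{vu}=0$ unless $u \ra v$ is in $G$. We put $\Gamma = I - \beta$. In the Gaussian case, $\epsilon \sim \mathcal{N}(0,\Omega^{-1})$ with $\Omega_{uv}=0$ unless $u=v$ or $u - v$ is in $G$. The covariance matrix $\Sigma$ of $V$ then has inverse $K = \Gamma^T \Omega \Gamma$, and every separation in $G$ is an independence \citep[Theorem 11]{Pena2016}. We call the parameters {\em generic} if the distribution is faithful to $G$ and the total effect $(\Gamma^{-1})_{vu}$ is non-zero for all $v \in De_G(u)$. Almost all parameters are generic (Lemma \ref{lem:generic} in the appendix).

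\section{\bf Markov Equivalence of ADMGs}\label{sec:equivalence}

The ordered pairwise Markov property of \citet[Theorem 5]{Pena2016} ranges over all the ancestral sets. We first show that few of them matter. We call a separation $a \ci_G b | S \setminus (a \cup b)$ {\em canonical} if $a, b \in S$ and $S = V \setminus De_G(C)$ for some $C \subseteq Ch_G(a \cup b)$.

\begin{theorem}\label{the:canonical}
Every separable pair of nodes in an ADMG $G$ has a canonical separation, and every graphoid that contains the canonical separations of $G$ contains $I(G)$. Hence, two ADMGs are Markov equivalent if and only if the canonical separations of each hold in the other. This can be decided in time $4^d n^{O(1)}$ if no node has more than $d$ children.
\end{theorem}

We say that a subset of $I(G)$ is a {\em complete list} for $G$ if it includes the canonical separations. By the theorem, a complete list determines the equivalence class of $G$, and it provides a separating set for every separable pair. The next theorem shows that the bound on the number of children cannot be dropped, unless P = NP.

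\begin{theorem}\label{the:conp}
Deciding whether two given nodes of a simple ADMG are separable is NP-complete. Deciding whether two ADMGs are Markov equivalent is coNP-complete, even if they are simple and differ in a single undirected edge.
\end{theorem}

The hardness is inherited by every family that contains the ADMGs, such as those of \citet{PenaBendtsen2017} and \citet{LauritzenSadeghi2018}.

\section{\bf Learning ADMGs Under the Markov Interpretation}\label{sec:markov}

By Theorem \ref{the:canonical}, the equivalence class of a sparse ADMG is determined by $O(n^2)$ separations. In this section, we show that they cannot be found efficiently, and that finding them would not be enough. By learning $G$ we mean returning any ADMG that is Markov equivalent to $G$.

\subsection{Hiding a Single Separation}

Let $V$ consist of two nodes $a$ and $b$ and a set $W$, which is partitioned into non-empty sets $W_1, \ldots, W_m$. The nodes in $W_s$ have level $s$, the node $b$ has level $0$, and the node $a$ has level $-2$. The {\em band graph} $B$ is the UG that joins two nodes when their levels differ by at most three. Note that $a - b$ is in $B$.

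\begin{theorem}\label{the:hidden}
For every $T \subseteq W$ that contains none of the sets $W_s$ entirely, there is a simple ADMG $G_T$ such that
\[
I(G_T) = I(B) \cup \{ a \ci b | T \}.
\]
Moreover, $M_{G_T}(V)=B$, and every directed edge of $G_T$ points to a higher level.
\end{theorem}

The graph is constructed as follows. Let $L_0=\{b\}$ and $L_s = W_s \setminus T$ for $s \geq 1$. We call the nodes in these sets ladder nodes, and the nodes in $T \cup a$ side nodes. Then, $G_T$ has the following edges:
\begin{itemize}
\item E1: $u \ra v$ for all $u \in L_s$ and $v \in L_{s+1}$.
\item E2: $u - v$ for all distinct ladder nodes whose levels differ by $0$ or $2$.
\item E3: $t - u$ for every side node $t$ of level $\ell$ and every $u \in L_s$ with $\ell-2 \leq s \leq \ell+3$, except for $a - b$.
\item E4: $t - t'$ for all distinct side nodes whose levels differ by at most three.
\end{itemize}
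Figure \ref{fig:ladder} shows an example. The ladder prolongs the second graph in Figure 1 of \citet{Pena2016}, which is used there to show that non-adjacent nodes may be inseparable. Its undirected edges form an odd strand attached to $a$ and an even strand attached to $b$. A set that separates $a$ and $b$ must contain all of $T$, because each node in $T$ bridges the strands. It must contain nothing else, because every other node descends from a collider between $a$ and $b$. The content of the theorem is that no other separation tells ladder nodes and side nodes apart.

\begin{figure}
\centering
\begin{tabular}{|c|}
\hline
\begin{tikzpicture}[inner sep=1mm,xscale=1.25]
\node at (0,0) (a) {$a$};
\node at (1,0) (u0) {$b$};
\foreach \s in {1,...,6} {\node at (1+\s,0) (u\s) {$u_\s$};}
\node at (4.5,-1.4) (t) {$t$};
\foreach \p/\q in {0/1,1/2,2/3,3/4,4/5,5/6} {\path[->] (u\p) edge (u\q);}
\foreach \p/\q in {0/2,1/3,2/4,3/5,4/6} {\path[-] (u\p) edge [bend left=50] (u\q);}
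\path[-] (a) edge [bend left=50] (u1);
\foreach \s in {1,...,6} {\path[-] (t) edge (u\s);}
\end{tikzpicture}\\
\hline
\end{tabular}
\caption{The ADMG $G_T$ for $T=\{t\}$, $W_3=\{u_3,t\}$ and $W_s=\{u_s\}$ otherwise. Exchanging $t$ and $u_3$ replaces $a \ci b | t$ with $a \ci b | u_3$, and it changes no other separation.}\label{fig:ladder}
\end{figure}

\subsection{Learning from Independence Tests}

An independence oracle answers queries of the form $X \ci Y | Z$ without error, for sets of any size.

\begin{theorem}\label{the:queries}
Let $k \geq 2$ and $n=km+2$. Suppose that an algorithm has an independence oracle for a distribution that is faithful to an unknown simple ADMG $G$ with $\Delta(G) \leq 7k-1$. If the algorithm learns $G$, or just decides whether two given nodes are separable, with probability at least $2/3$ for every such $G$, then it makes at least
\[
\tfrac{1}{3}\,(2^k-1)^{(n-2)/k}
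\]
queries in the worst case. This holds even if the algorithm knows all the Markov blankets and a causal ordering, and the distribution is given by Equation (\ref{eq:sem}) with Gaussian errors and generic parameters.
\end{theorem}

For instance, blankets of size $13$ require on the order of $1.73^n$ tests. As $k$ grows, the base tends to $2$. This is the best possible base, because fewer than $n^2 2^n$ tests determine $I(G)$.

The obstacle is that the descendants of the nodes are unknown. If they are known, then $O(4^{\Delta(G)} n^2)$ tests produce a complete list, because the children of a node lie in its Markov blanket. The interventions of \citet[Section 5.1]{Pena2016} supply this knowledge: After intervening on $v$, the nodes that are connected with $v$ given the empty set are its descendants. So, single-node interventions reduce the number of tests from exponential to quadratic, whereas a causal ordering does not.

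\subsection{Learning from the Covariance Matrix}

Theorem \ref{the:queries} does not restrict algorithms that use the distribution in other ways, e.g. through a score. The following theorem does.

\begin{theorem}\label{the:covariance}
Consider as input a rational covariance matrix, with condition number less than $2$, whose Gaussian distribution is faithful to some simple ADMG $G$ with $\Delta(G) \leq 13$. Unless NP = RP, no polynomial time algorithm learns $G$ on all such inputs, and none decides whether two given nodes are separable.
\end{theorem}

The proof encodes a subset sum instance into a precision matrix with the zero pattern of $B$. Each solution of the instance becomes an independence $a \ci b | T$, and no other independence outside $I(B)$ holds. Theorem \ref{the:hidden} then shows that the distribution is faithful to a sparse ADMG when the solution is unique.

\subsection{Learning from the Separating Sets}

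Constraint-based algorithms first find separating sets, and then turn them into a graph. For DAGs, AMP CGs and maximal ancestral graphs, the second phase takes polynomial time. For ADMGs, it is hard in its own right.

\begin{theorem}\label{the:assembly}
There is a constant $\Delta_0$ such that, unless P = NP, no polynomial time algorithm learns every ADMG $G$ with $\Delta(G) \leq \Delta_0$ from a complete list for $G$. This holds even if the algorithm is also given the descendants of every node and an independence oracle.
\end{theorem}

\section{\bf Learning ADMGs Under the Causal Interpretation}\label{sec:causal}

The structural equations constrain the distribution beyond its independences. In this section, we exploit this. The key observation is that the total effects of a node form a linear combination of the columns of $\Sigma$ that are indexed by the node and its Markov blanket. Such combinations have only polynomially many zero patterns. So, there are few candidates for the set of descendants. This leads to the following algorithm.

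\begin{center}
\begin{tabular}{|ll|}
\hline
1 & Let $M$ be the UG of the non-zero entries of $\Sigma^{-1}$\\
2 & For each pair of nodes $a$ and $b$\\
3 & \hspace{0.3cm} Let $N$ be the nodes at distance at most two from $a \cup b$ in $M$\\
4 & \hspace{0.3cm} For each $F \subseteq V$ with $|F| \leq |N|$\\
5 & \hspace{0.6cm} Let $S = \{ v : \Sigma_{vN} \text{ is in the row space of } \Sigma_{FN} \}$\\
6 & \hspace{0.6cm} Output $a \ci b | S \setminus (a \cup b)$ if it holds in $\mathcal{N}(0,\Sigma)$\\
\hline
\end{tabular}
\end{center}

\begin{theorem}\label{the:sem}
Let $\Sigma$ be given by Equation (\ref{eq:sem}) for an ADMG $G$, with Gaussian errors and generic parameters. Then, the algorithm above outputs a complete list for $G$ in $n^{O(1+\Delta(G)^2)}$ arithmetic operations.
\end{theorem}

Thus, for the very distributions in Theorem \ref{the:queries}, linear algebra finds in polynomial time the separating sets that take exponentially many independence tests. Moreover, Theorems \ref{the:covariance} and \ref{the:sem} set the two interpretations of ADMGs apart. Deciding separability from $\Sigma$ is hard if the distribution is merely faithful to a sparse ADMG, and easy if it is generated by one with generic parameters.

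With non-Gaussian errors, we can recover the graph itself and we need no sparsity. Let $\epsilon$ have a positive and twice continuously differentiable density $q$. We say that the errors are {\em rich} for $G$ if (i) $\partial_u \partial_v \log q = 0$ unless $u=v$ or $u - v$ is in $G$, and (ii) the remaining functions $\partial_u \partial_v \log q$, one for each node and each undirected edge, are linearly independent. Condition (i) says that the errors form a Markov network over $G^u$. An example is $\log q = \text{constant} - \sum_v \epsilon_v^6 - \sum_{u - v} \epsilon_u^2 \epsilon_v^2$. Condition (ii) is modeled on the assumption that \citet{Zhang2024} use to recover a latent Markov network from several environments. That non-Gaussianity can identify a linear model is known for DAGs \citep{Shimizu2006} and for simple original ADMGs \citep{WangDrton2023}.

\begin{theorem}\label{the:nongaussian}
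Let $p$ be the density given by Equation (\ref{eq:sem}) for a simple ADMG $G$, with rich errors and a non-zero coefficient on every directed edge. Then, $G$ and $\beta$ can be computed in polynomially many arithmetic operations from any basis of the linear span of the Hessian matrices of $\log p$. In particular, $p$ determines $G$ and $\beta$ among all such models.
\end{theorem}

\section{\bf Discussion}\label{sec:discussion}

We have shown that sparsity and faithfulness, which make structure learning tractable for the classical acyclic families, do not do so for ADMGs. The exponential input of the algorithm of \citet{Pena2016} cannot be avoided if only observational independences are used, and the search that follows solves an NP-hard problem. The graphs in Theorems \ref{the:conp}-\ref{the:covariance} are simple. So, admitting semidirected cycles into AMP CGs is by itself responsible for those results. We have also shown that interventions, the algebraic structure of the equations, and non-Gaussianity each remove some of the difficulty.

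Our results are about exact inputs. The reduction behind Theorem \ref{the:covariance} uses numbers with polynomially many digits, and we have not studied finite sample versions of the algorithms in Section \ref{sec:causal}. Two further questions remain open. The first is whether Theorem \ref{the:assembly} holds for simple ADMGs, since our proof uses double edges. The second is whether a graph, and not only a complete list, can be computed in polynomial time in the setting of Theorem \ref{the:sem}.

\section*{\bf Appendix: Proofs}

\begin{lemma}\label{lem:sink}
Let $S$ be ancestral in an ADMG $G$, and let $v \in S$ have no children in $S$. Let $N$ denote the neighbours of $v$ in $(G^u)^S$. Then, the nodes linked to $v$ in $S$ are $P = Pa_G(v) \cup Pa_G[N]$, and $Pa_G[N]$ is complete in $M_G(S \setminus v)$. Moreover, $M_G(S \setminus v)$ is a subgraph of $M_G(S)^{S \setminus v}$, and the two are equal if $v$ has no parents.
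\end{lemma}

\begin{proof}
Since $Ch_G[v] \cap S = v$, a node $u \neq v$ is linked to $v$ if and only if $Ch_G[u]$ meets $v \cup N$, i.e. $u \in P$. The graph $(G^u)^{S \setminus v}$ results from $(G^u)^S$ by deleting $v$ and making $N$ complete. So, $Pa_G[N]$ is complete in $M_G(S \setminus v)$. Furthermore, a pair of nodes in $S \setminus v$ can lose or gain a link only if both ends of the undirected part of the link are in $v \cup N$, and then the pair lies in $P$. Finally, $M_G(S)^{S \setminus v}$ results from $M_G(S)$ by deleting $v$ and making $P$ complete. This gives the inclusion, and the equality when $P=Pa_G[N]$.
\end{proof}

For AMP CGs, the faithfulness in the next lemma is due to \citet{Levitz2001}. Our proof is a walk-sum argument in the spirit of \citet{Malioutov2006}.

\begin{lemma}\label{lem:generic}
For every ADMG $G$, Lebesgue almost all the parameters $(\beta,\Omega)$ are generic.
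\end{lemma}

\begin{proof}
A total effect on a descendant is a sum of distinct monomials, one for each directed path. So, it is a non-zero polynomial. A conditional covariance is a rational function of the parameters. Thus, it suffices to show that the covariance of $u$ and $v$ given $Z$ does not vanish identically when some route connects them given $Z$.

Take $\Omega = I - \omega$, where $\omega$ has zero diagonal. Let $R = V \setminus Z$, and let $y$ be the column $v$ of $(K_{RR})^{-1}$, extended by zeros on $Z$. The covariance in question is $y_u$. Let $f = \Gamma y$ and $g = \Omega f$, so that $\Gamma^T g = Ky$. For $s \notin Z$,
\[
g_s = 1_{s=v} + \sum_t \beta_{ts} g_t, \qquad f_s = g_s + \sum_t \omega_{st} f_t, \qquad y_s = f_s + \sum_t \beta_{st} y_t,
\]
whereas for $s \in Z$,
\[
y_s=0, \qquad f_s = - \sum_t \beta_{st} y_t, \qquad g_s = f_s - \sum_t \omega_{st} f_t.
\]
These equations have a unique solution in power series in $\beta$ and $\omega$. They are the recursions for the routes that start at $v$ and obey the separation criterion. Specifically, $g_s$, $f_s$ and $y_s$ sum over the routes that reach $s$ and may continue to a parent, to a neighbour and to a child of $s$, respectively. A route is weighted by the product of its edge parameters, times $-1$ for each visit to $Z$. Hence, $y_u$ is the sum of the weights of the connecting routes from $v$ to $u$. The number of visits of such a route to $Z$ is half the number of its edge ends in $Z$. So, the sign of a term is determined by its monomial, and no terms cancel.
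\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{the:canonical}]
Let $a$ and $b$ be unlinked in an ancestral set $S$ that contains them. Let $C = Ch_G(a \cup b) \setminus S$ and $S^* = V \setminus De_G(C)$, which is ancestral and contains $S$. If $S'$ is ancestral and $S \subseteq S' \subseteq S^*$, then $a$ and $b$ have the same children in $S'$ as in $S$. So, a link between them in $S'$ would be a link in $S$. Hence, they are unlinked in $S'$. Taking $S'=S^*$ and using Equation (\ref{eq:criterion}) proves the first claim.

Let $J$ be a graphoid that contains the canonical separations. We show by downward induction on $|S|$ that $a \ci b | S \setminus (a \cup b)$ is in $J$ for all $a$, $b$ and $S$ as above. If $S=S^*$, then the separation is canonical. Otherwise, choose $v \in S^* \setminus S$ such that $S' = S \cup v$ is ancestral. Then, $v$ has no children in $S'$, and it is not a child of $a$ or $b$. If both $a$ and $b$ were linked to $v$ in $S'$, then they would lie in the set $Pa_G[N]$ of Lemma \ref{lem:sink} and, thus, they would be linked in $S$. So, we can assume that $a$ is linked to neither $v$ nor $b$ in $S'$. By the induction hypothesis, $J$ contains $a \ci b | S' \setminus (a \cup b)$ and $a \ci v | S' \setminus (a \cup v)$. Intersection and decomposition give $a \ci b | S \setminus (a \cup b)$.

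Therefore, $J$ satisfies the pairwise Markov property with respect to $M_G(S)$ for every ancestral set $S$. For a graphoid and an UG, the pairwise property implies the global one \citep[proof of Theorem 3.7]{Lauritzen1996}. So, $J$ contains $I(G)$ by Equation (\ref{eq:criterion}). The remaining claims follow because the separations of an ADMG form a graphoid, and there are at most $4^d$ sets $C$ for each pair of nodes.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{the:conp}]
The problems are in NP and coNP, respectively, because separations can be checked in polynomial time. Given a 3-CNF formula, we construct a simple ADMG $G$ with the following nodes and edges:
\begin{itemize}
\item $a \ra a'$ and $b \ra b'$.
\item For each variable, two literal nodes $x$ and $\bar{x}$ with $a \ra x \la b'$, $b \ra \bar{x} \la a'$ and $x - \bar{x}$.
\item For each clause, three new nodes that form a path $a - c_1 - c_2 - c_3 - b$, and a directed edge from the $i$-th literal of the clause to $c_i$.
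\end{itemize}
Let $S$ be an ancestral set that contains $a$ and $b$. These two nodes are linked in $S$ if and only if $S$ contains two complementary literals or misses the three nodes of some clause. So, if they are unlinked, then the literals in $S$ are consistent and satisfy every clause. Conversely, given a satisfying assignment, they are unlinked in the set that consists of $a$, $a'$, $b$, $b'$, the true literals and their children. By Equation (\ref{eq:criterion}), $a$ and $b$ are separable if and only if the formula is satisfiable.

Let $H$ be $G$ plus the edge $a - b$. The two graphs have the same ancestral sets $S$. If $S$ contains $a$ and $b$, then $M_H(S)$ is $M_G(S)$ plus the edge $a - b$, because $a$ and $b$ have no parents. Otherwise, $S \subseteq \{a,a'\}$ or $S \subseteq \{b,b'\}$, and both $M_G(S)$ and $M_H(S)$ are complete. Hence, $G$ and $H$ are Markov equivalent if and only if $a$ and $b$ are inseparable in $G$.
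\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{the:hidden}]
The graph $G=G_T$ is simple, and its directed edges increase the level. Side nodes have no parents or children, and the children of a ladder node are one level above it. So, E1-E4 imply that two nodes linked in $V$ have levels that differ by at most three, i.e. $M_G(V)$ is a subgraph of $B$. Every ancestral set $S$ is obtained from $V$ by repeatedly removing a childless node. Then, $M_G(S)$ is a subgraph of $B^S$ by Lemma \ref{lem:sink}.

Let $S_0 = T \cup a \cup b$, and suppose first that $S \supseteq S_0$. Let $r \geq 1$ be the lowest level such that $L_r \not\subseteq S$, or $r=m+1$ if $S=V$. The nodes outside $S$ are some nodes of $L_r$ and all the nodes of $L_{r+1}, \ldots, L_m$. They form a connected set in $B$. Therefore, two nodes of $S$ are adjacent in $B^S$ if and only if
\begin{equation}\label{eq:band}
\text{their levels differ by at most } 3, \text{ or } r \leq m \text{ and both levels are at least } r-3.
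\end{equation}
Split the nodes outside $S$ into two strands by the parity of their levels. By E2, each strand is connected in $G^u$. Consider a side node of level $\ell$, and let $r \leq m$. By E3, the node has a neighbour in $L_r \setminus S$ if $r-3 \leq \ell \leq r$. If $\ell > r$, then it has neighbours outside $S$ at the levels $\ell-1$ and $\ell$, and thus in both strands. We now show that every pair other than $\{a,b\}$ that satisfies (\ref{eq:band}) is linked in $S$.

\begin{description}
\item[Case 1] Both are ladder nodes. Their levels are at most $r$, so they differ by at most three. If they differ by at most two, then the nodes are adjacent in $G$. Otherwise, the nodes are $u \in L_s$ and $v \in L_{s+3}$. Then, $L_{s+1} \subseteq S$, and $u \ra u' - v$ is a link for any $u' \in L_{s+1}$.

\item[Case 2] Both are side nodes. Either they are adjacent by E4, or both have a neighbour in the strand that contains $L_r \setminus S$.

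\item[Case 3] One is a side node $t$ of level $\ell \leq r$, and the other is $u \in L_s$. Since $s \leq r$, we have $|s - \ell| \leq 3$. So, they are adjacent by E3 unless $s=\ell-3$. In that case, $L_{s+1} \subseteq S$, and $u \ra u' - t$ is a link for any $u' \in L_{s+1}$.

\item[Case 4] One is a side node $t$ of level $\ell > r$, and the other is $u \in L_s$. Then, $r<m$ and $r-3 \leq s \leq r$. By E2, $u$ has a neighbour in $L_r \setminus S$ if $s \in \{r-2,r\}$, and in $L_{r+1}$ if $s=r-1$. If $s=r-3$, then $u$ has a child in $L_{r-2} \subseteq S$, which has a neighbour in $L_r \setminus S$. Since $t$ has neighbours in both strands, it is linked to $u$.
\end{description}

Consider now $a$ and $b$. If $S \neq S_0$, then $S$ contains some $u \in L_1$, and $b \ra u - a$ is a link. If $S=S_0$, then neither node has children in $S$. The neighbours of $a$ outside $S$ are in the odd strand, those of $b$ are in the even strand, and no undirected edge joins the strands. So, $a$ and $b$ are unlinked. In summary, $M_G(S)=B^S$ for $S \supsetneq S_0$, whereas $B^{S_0}$ is complete and $M_G(S_0)$ lacks just the edge $a - b$.

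Now, let $S$ be any ancestral set. It is obtained from the ancestral set $S \cup S_0$ by removing nodes that have no parents and no children in $S \cup S_0$. So, $M_G(S) = M_G(S \cup S_0)^S$ by Lemma \ref{lem:sink}. If $S \not\subseteq S_0$, then this equals $B^S$. If $S \subsetneq S_0$, then it is complete, because $S$ misses $a$, $b$ or a node adjacent to both in $M_G(S_0)$. So, it equals $B^S$ again.

By Equation (\ref{eq:criterion}), $G$ and $B$ agree on $X \ci Y | Z$ unless $An_G(X \cup Y \cup Z) = S_0$, which means that $X \cup Y \cup Z = S_0$. Among the latter statements, none holds in $B$ and only $a \ci b | T$ holds in $G$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{the:queries}]
Let $|W_s|=k$ for all $s$. Then, $B$ has maximum degree at most $7k-1$, and Theorem \ref{the:hidden} applies to $(2^k-1)^m$ sets $T$. The graph $B$ and all the graphs $G_T$ are simple ADMGs with the same Markov blankets, and ordering the nodes by level gives a causal ordering for all of them. Each of them has generic parameters by Lemma \ref{lem:generic}.

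Run the algorithm on $B$ and on $G_T$ with the same random bits. The two runs coincide unless the run on $B$ asks the query $a \ci b | T$. No output is correct for both graphs, yet both runs are correct with probability at least $1/3$. So, the run on $B$ asks that query with probability at least $1/3$. Summing over $T$ bounds its expected number of queries from below as claimed.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{the:covariance}]
An instance of subset sum consists of positive integers $\mu_1, \ldots, \mu_h$ and $\mu$. A solution is a vector $x \in \{0,1\}^h$ such that $\sum_l \mu_l x_l = \mu$. \citet{ValiantVazirani1986} show that NP = RP if some polynomial time algorithm distinguishes formulas with no satisfying assignment from formulas with exactly one. The same holds for subset sum, because the standard reductions to clauses of at most three literals and then to subset sum \citep[Section 34.5.5]{Cormen2009} preserve the number of solutions. We map each instance in polynomial time to a Gaussian distribution that is faithful to a band graph $B$ if there is no solution, and to some $G_T$ if there is exactly one. This proves the theorem: The nodes $a$ and $b$ are separable in $G_T$ but not in $B$, and any ADMG that is equivalent to one of these graphs has bounded degree, so it can be compared with $B$ in polynomial time by Theorem \ref{the:canonical}.

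We use the following standard fact, which is familiar from totally positive distributions \citep{Fallat2017}. Let a symmetric and strictly diagonally dominant matrix have a positive diagonal and non-positive entries elsewhere. By the Neumann series, the entry $(u,v)$ of its inverse is a sum of positive terms, one for each route from $u$ to $v$ in the graph of the matrix. So, the entry is positive if $u$ and $v$ are connected, and zero otherwise.

{\em Step 1: Encoding the sums.} Let $m=4h$, and call the levels $4l-3, \ldots, 4l$ block $l$. Let $Q$ be the $m \times m$ matrix with $Q_{ss}=100$, $Q_{ss'}=-1$ if $1 \leq |s-s'| \leq 3$, and zeros elsewhere. Define $\xi^l \in \mathbb{Q}^m$ by
\[
\xi^l_{4l-3}=1, \qquad \xi^l_s=0 \text{ for } s>4l-3, \qquad (Q\xi^l)_s=0 \text{ for } s<4l-3.
\]
By the fact above and diagonal dominance, $0 < \xi^l_s \leq 1$ for $s \leq 4l-3$. The vector $\zeta^l = Q\xi^l$ vanishes outside block $l$, and its entries have absolute value at most $100$. Hence, $(\xi^j)^T Q \xi^l=0$ for $j<l$ and, by symmetry, for all $j \neq l$. Given a number $\delta \geq 0$, let
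\[
\tau_l = \frac{\delta \mu_l}{\xi^l_1 (\xi^l_1+\xi^l_2+\xi^l_3)}, \qquad \kappa_l = \frac{\tau_l}{1+\tau_l (\xi^l)^T Q \xi^l}, \qquad Q(x) = Q - \sum_l x_l \kappa_l \zeta^l (\zeta^l)^T.
\]
Multiplying out and using the orthogonality shows that $Q(x)^{-1} = Q^{-1} + \sum_l x_l \tau_l \xi^l (\xi^l)^T$ for all $x \in \{0,1\}^h$. So, with $\theta_0 = \sum_{s \leq 3} (Q^{-1})_{1s} \in (0, 1/94]$,
\begin{equation}\label{eq:sum}
\sum_{s \leq 3} (Q(x)^{-1})_{1s} = \theta_0 + \delta \sum_l \mu_l x_l.
\end{equation}

{\em Step 2: The precision matrix.} Let $W_s = \{(s,0),(s,1)\}$, so that $n = 8h+2$ and $B$ has maximum degree at most $13$. Given $\eta \in [1,2]$, define a symmetric matrix $K$ over $V$ as follows. Its entry for $(s,i)$ and $(s',i')$ is
\begin{itemize}
\item $Q_{ss'}$ if $s$ and $s'$ are in different blocks,
\item $Q_{ss'} - i \kappa_l \zeta^l_s \zeta^l_{s'}$ if both are in block $l$ and $i=i'$, and
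\item $-\eta$ if both are in the same block and $i \neq i'$.
\end{itemize}
Moreover, $K_{aa}=K_{bb}=100$ and $K_{ab}=\theta = \theta_0+\delta \mu$. The other entries in the rows of $a$ and $b$ are $-1$ on the edges of $B$ and zero elsewhere. We only use values of $\delta$ such that $\delta\mu$ and all the $\tau_l$ are at most $2^{-40n^2}$. Then, the diagonal entries of $K$ are in $[99,100]$, the entries on the edges of $B$ other than $a - b$ are in $[-2,-1/2]$, the entries on the non-edges are zero, and $0<\theta<1/50$. So, the eigenvalues of $K$ and of its principal submatrices are in $[73,126]$.

Let $p=\mathcal{N}(0,K^{-1})$. For $L \subseteq W$, let $F(L) = K_{aL} (K_{LL})^{-1} K_{Lb}$. By the Schur complement formula, $a \ci_p b | W \setminus L$ if and only if $F(L)=\theta$. For $x \in \{0,1\}^h$, let $L^x$ consist of the nodes $(s,x_l)$ with $s$ in block $l$, for all $l$. The submatrix of $K$ over $L^x$ is $Q(x)$. So, $F(L^x)$ is the quantity in Equation (\ref{eq:sum}). Thus, for $\delta>0$, we have $F(L^x)=\theta$ if and only if $x$ is a solution.

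{\em Step 3: Excluding the other conditioning sets.} Let $L$ be different from every $L^x$, and take $\delta=0$ for the moment. We claim that $F(L) - \theta_0$ does not vanish identically in $\eta$. If $L$ misses $W_1$, then $F(L)=0$. Otherwise, let $L'$ be the component of $B_L$ that meets $W_1$. Then, $F(L)$ is a sum of positive terms over the routes in $B_{L'}$ from level $1$ to the levels $1$ to $3$. If $L'$ has two nodes $(s,0)$ and $(s',1)$ in one block, then they are adjacent and $F(L)$ is strictly increasing in $\eta$. If not, then $L' \subseteq L^x$ for some $x$. The inclusion is proper, because every node in $W \setminus L^x$ is adjacent to a node in $L^x$ and $L \neq L^x$. So, some routes of $L^x$ are missing, and $F(L) < F(L^x)=\theta_0$. This proves the claim.

Therefore, $\det Q \cdot \det K_{LL} \cdot (F(L)-\theta_0)$ is a non-zero polynomial in $\eta$ with integer coefficients and degree at most $n$. By Cramer's rule, it is a signed sum of at most $15$ products of a minor of $Q$ and a minor of $K_{LL}$. So, its coefficients have absolute value at most $15 \cdot 113^{2n} < 2^{16n}$. Fix $\eta = 1+2^{-16n}$. By the rational root theorem, the polynomial is non-zero at $\eta$, and hence its absolute value is at least $2^{-16n^2}$. Both determinants are at most $100^n$. So, $|F(L)-\theta_0| \geq 2^{-30n^2}$.

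Now, fix $\delta$ at the largest value allowed in Step 2. This changes $K_{LL}$ by a block diagonal matrix of norm at most $4 \cdot 10^4 \cdot 2^{-40n^2}$. The inverses have norm less than one, so $F(L)-\theta$ changes by less than $10^6 \cdot 2^{-40n^2} < 2^{-30n^2}$. Hence, $F(L) \neq \theta$. All the numbers involved are rational and computable in polynomial time.

{\em Step 4: The other pairs.} Let $\{u,v\} \neq \{a,b\}$, $Z \subseteq V \setminus (u \cup v)$, $R=V \setminus Z$ and $\Phi = (K_{RR})^{-1}$. We show that the conditional covariance $\Phi_{uv}$ is non-zero if and only if $u$ and $v$ are connected in $B_R$. It is clearly zero if they are not. If $a \notin R$ or $b \notin R$, then the fact above applies to $K_{RR}$. So, suppose that $a, b \in R$.

The submatrix of $\Phi$ over $R \setminus a$ is the inverse of the Schur complement $K'$ that eliminates $a$ from $K_{RR}$. The neighbours of $a$ in $B$ form a complete set, and the elimination changes the entries by at most $1/100$. So, the fact above applies to $K'$, its graph is $B_{R \setminus a}$, and removing $a$ does not disconnect any other nodes. This settles the pairs that do not contain $a$.

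Finally, let $v \notin \{a,b\}$ be connected with $a$ in $B_R$. Then, it is connected with $b$, and so $\Phi_{bv}>0$. The row $a$ of $K_{RR}\Phi=I$ gives
\[
100\, \Phi_{av} = \sum_{w \in W_1 \cap R} \Phi_{wv} - \theta\, \Phi_{bv}.
\]
This is negative if $W_1 \cap R$ is empty. Otherwise, take $w \in W_1 \cap R$, and let $\Psi$ be the sum of $\Phi_{w'v}$ over the nodes $w' \in R$ of levels $1$ to $3$. The row $b$ of $K'$ gives $99\,\Phi_{bv} \leq \Psi$. The row $w$ gives $100\,\Phi_{wv} \geq (\Psi - \Phi_{wv})/2$, because $w$ is adjacent to all the other nodes in the sum. Hence, $\Phi_{bv} \leq 3 \Phi_{wv}$, and so $\Phi_{av}>0$.

Consequently, the independences in $p$ between two nodes are those of $B$ plus $a \ci b | W \setminus L^x$ for each solution $x$. Such statements determine all the others, both for Gaussian distributions and for graphs. So, $p$ is faithful to $B$ if there is no solution. If $x$ is the only solution, then $p$ is faithful to $G_T$ with $T = W \setminus L^x$, by Theorem \ref{the:hidden}.
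\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{the:assembly}]
Consider CNF formulas in which each clause has at most three literals, all on distinct variables, each variable occurs in at most three clauses, and two clauses share at most one variable. Their satisfiability is NP-complete by the reduction of \citet{Tovey1984}: Repeat each clause of a 3-CNF formula three times, give every occurrence of a variable its own copy, and tie the copies by a cycle of implications.

{\em Step 1: The graphs.} Given such a formula, we create nodes $v_k$ and $w_k$ for each clause $k$, and nodes $z_g$, $c_g$ and $e_g$ for each variable $g$. We call these the main nodes. The nodes $v_k$, $w_k$ and $z_g$ are called anchored. Each anchored node $u$ has three more nodes $r_u$, $r'_u$ and $s_u$ of its own. Let $G_0$ have the following edges:
\begin{itemize}
\item $r_u \ra s_u \la r'_u$ and $s_u \ra u$ for each anchored node $u$.
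\item $z_g \ra c_g$, $z_g \ra e_g$, $c_g \ra e_g$ and $c_g - e_g$ for each variable $g$.
\item $v_k \ra z_g$ and $v_k - e_g - w_k$ whenever $g$ occurs in $k$.
\item $v_k - w_l$ whenever $k$ and $l$ are distinct clauses with a common literal.
\end{itemize}
For an assignment $x$, let $G_x$ be $G_0$ plus the edges $v_k \ra c_g - w_k$ whenever the value of $g$ in $x$ satisfies the clause $k$. All these graphs have bounded degree, and the descendants of a node are the same in all of them.

{\em Step 2: The separations do not depend on the satisfying assignment.} Let $G^*$ be $G_0$ plus a new node $d_k$ and the edges $v_k \ra d_k - w_k$ for each clause $k$. Let $S$ be ancestral in $G_0$, and let $S^* = S \cup \{d_k : v_k \in S\}$. Suppose that $x$ satisfies the formula. We claim that two nodes of $S$ are linked in $S$ in $G_x$ if and only if they are linked in $S^*$ in $G^*$.

A link in $G^*$ between them whose undirected part is a path can use $d_k$ only in an end segment $v_k \ra d_k - w_k$. Let $g$ be a variable whose value satisfies $k$. Replace the segment with $v_k \ra c_g - w_k$ if $c_g \in S$. Otherwise $e_g \notin S$, and we replace it with $v_k - e_g - w_k$. The result is a link in $G_x$.

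Conversely, take a link in $G_x$ that is not in $G_0$. If it has no undirected edge, then it joins some $v_k$ with $z_g$, $v_l$ or $c_g$, where $c_g \in S$ and $g$ occurs in $k$ and $l$. These pairs are linked in $G_0$ by an edge, through $z_g$ and through $e_g$, respectively. Otherwise, first replace every edge $c_g - w_k$ such that $e_g \notin S$ with $c_g - e_g - w_k$. For every remaining edge $c_g - w_k$, both $c_g$ and $e_g$ are in $S$, so $c_g$ is an end of the undirected part. Thus, the edges that are not in $G_0$ now occur only in end segments, which we replace as follows:
\begin{itemize}
\item $c_g - w_k$ with $c_g \ra e_g - w_k$, and $z_g \ra c_g - w_k$ with $z_g \ra e_g - w_k$.
\item $v_l \ra c_g - e_g$ with $v_l - e_g$.
\item $v_l \ra c_g - w_k$ with $v_l - w_k$ if $l \neq k$, and with $v_k \ra d_k - w_k$ if $l=k$.
\end{itemize}
The result is a link in $G^*$, which proves the claim.

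By Equation (\ref{eq:criterion}), we can therefore answer any separation query about $G_x$ in polynomial time without knowing $x$. We can also compute a complete list for $G_x$, by trying as children of $v_k$ all the nodes $z_g$ and $c_g$ such that $g$ occurs in $k$.

{\em Step 3: Every equivalent graph reveals a satisfying assignment.} Let $H$ be any ADMG that is Markov equivalent to $G_x$, and let $M=M_H(V)=M_{G_x}(V)$. Nodes that are adjacent in $H$ are inseparable and, in particular, adjacent in $M$.

Let $u$ be anchored. In $M$, the nodes $r_u$ and $r'_u$ are adjacent only to each other and to $s_u$. Since they are separable, $s_u$ must be a collider between them in $H$. By symmetry, we can assume that $r_u \ra s_u$ is in $H$. Then, $s_u$ has no parent or neighbour in $H$ other than $r_u$ and $r'_u$, because such a node would be linked to $r_u$. Hence, apart from $r_u$ and $r'_u$, the descendants of $s_u$ in $H$ are the nodes that are connected with $r_u$ given the empty set. So, they are the same as in $G_x$. Moreover, the children and neighbours in $H$ of main nodes are main nodes.

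Label each main node with the set of anchored nodes $u$ such that it descends from $s_u$. The labels of $v_k$ and $w_k$ are $\{v_k\}$ and $\{w_k\}$. The label of $z_g$, $c_g$ and $e_g$ is $\{z_g\} \cup \{v_k : g \text{ occurs in } k\}$. Labels can only grow along the directed edges of $H$. Therefore, the following holds in $H$. The nodes $v_k$ and $w_k$ have no main parents, so $s_{v_k} \ra v_k$ and $s_{w_k} \ra w_k$ are edges. The only main child of $s_{w_k}$ is $w_k$. The children of $v_k$ are among the nodes $z_g$, $c_g$ and $e_g$ such that $g$ occurs in $k$. The children of $c_g$ and $e_g$ are among $z_g$, $c_g$ and $e_g$. In particular, for every main node $y \neq w_l$,
\begin{equation}\label{eq:anchor}
y - s_{w_l} \text{ is in } M \iff Ch_H[y] \text{ meets } Ne_H(w_l).
\end{equation}
Note also that $z_g \notin Ne_H(w_l)$, because $z_g$ and $w_l$ are unlinked in $An_{G_x}(z_g \cup w_l)$ in $G_x$. Likewise, $v_k \notin Ne_H(w_k)$, because $s_{v_k} - s_{w_k}$ is not in $M$.

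Since $x$ satisfies the clause $k$, the edge $v_k - s_{w_k}$ is in $M$. By (\ref{eq:anchor}), $H$ contains $v_k \ra y_k - w_k$ for some $y_k \in \{c_g,e_g\}$ such that $g$ occurs in $k$. We let the clause $k$ select its literal of $g$. Suppose that two clauses $k$ and $l$ select complementary literals of $g$. They share no other variable, so they have no common literal, and so $v_k - s_{w_l}$ is not in $M$. By (\ref{eq:anchor}), $y_k \notin Ne_H(w_l)$ and, thus, $\{y_k,y_l\}=\{c_g,e_g\}$. However, $y_k - s_{w_l}$ is in $M$, because $G_x$ contains $c_g \ra e_g - w_l$. By (\ref{eq:anchor}) again, $y_k \ra y_l$ is in $H$. By symmetry, so is $y_l \ra y_k$, which is a directed cycle. Hence, the selected literals are consistent, and they satisfy the formula.

Finally, suppose that there is a polynomial time learning algorithm. Run it within its time bound on the input computed in Step 2, try to extract an assignment from its output as in Step 3, and check the assignment. This succeeds if and only if the formula is satisfiable. So, P = NP.
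\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{the:sem}]
By faithfulness, $M=M_G(V)$ and every statement in the output is in $I(G)$. Consider a canonical separation of $a$ and $b$, with $S=V \setminus De_G(C)$. Since $\Gamma^{-1} = \Sigma \Gamma^T \Omega$, the column $c$ of $\Gamma^{-1}$ is $\Sigma$ times the column $c$ of $\Gamma^T \Omega$. The latter column vanishes outside $Pa_G[Ne_G[c]]$, and every node in this set is equal or adjacent to $c$ in $M$. So, for each $c \in C$, there is a vector $h^c \in \mathbb{R}^N$ such that $(\Gamma^{-1})_{vc} = \Sigma_{vN} h^c$ for all $v \in V$. Since the parameters are generic,
\[
S = \{ v : \Sigma_{vN} h^c = 0 \text{ for all } c \in C \}.
\]
Choose $F \subseteq S$ such that the rows of $\Sigma_{FN}$ form a basis of the row space of $\Sigma_{SN}$. Then, $|F| \leq |N|$. Every vector in this row space is orthogonal to all the vectors $h^c$. So, line 5 produces exactly $S$ from $F$, and line 6 outputs the separation. The running time follows from $|N| \leq 2(1+\Delta(G)^2)$.
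\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{the:nongaussian}]
Let $\mathcal{S}$ be the space of the symmetric matrices that vanish outside the diagonal and the undirected edges of $G$. Richness says that the Hessians of $\log q$ span $\mathcal{S}$. Since $p(x)=q(\Gamma x)$, the Hessians of $\log p$ span $\mathcal{H} = \Gamma^T \mathcal{S} \Gamma$. We recover $G$ and $\Gamma$ from $\mathcal{H}$ by recursion on $n$.

First, we find a node without parents. Let $E_v$ be the matrix whose only non-zero entry is a one at $(v,v)$. Then, $E_v \in \mathcal{H}$ if and only if $\Gamma^{-T} E_v \Gamma^{-1} \in \mathcal{S}$, i.e. the support of the row $v$ of $\Gamma^{-1}$ is complete in $G^u$. This holds if $v$ has no parents. Otherwise, let $u$ be the last parent of $v$ in a causal ordering. Then, $(\Gamma^{-1})_{vu} = \beta_{vu} \neq 0$, and $u - v$ is not in $G$ because $G$ is simple. Hence, $E_v \in \mathcal{H}$ if and only if $v$ has no parents.

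Choose such a node $v$, and write $\Gamma$ and an arbitrary $\Theta \in \mathcal{S}$ in blocks with $v$ first:
\[
\Gamma = \begin{pmatrix} 1 & 0\\ \gamma & \Gamma_1 \end{pmatrix}, \quad
\Theta = \begin{pmatrix} * & t^T\\ t & \Theta_1 \end{pmatrix}, \quad
\Gamma^T \Theta \Gamma = \begin{pmatrix} * & *\\ \Gamma_1^T (t + \Theta_1 \gamma) & \Gamma_1^T \Theta_1 \Gamma_1 \end{pmatrix}.
\]
The lower right blocks of the matrices in $\mathcal{H}$ form the corresponding space for $G_{V \setminus v}$. So, one recursive call gives $G_{V \setminus v}$ and $\Gamma_1$. We then know the linear space of all the pairs $(\Theta_1, t + \Theta_1 \gamma)$, in which $t$ ranges freely over the vectors supported on $Ne_G(v)$. The pairs with $\Theta_1=0$ reveal $Ne_G(v)$. Any pair with $\Theta_1=I$ reveals $\gamma$ outside $Ne_G(v)$. Finally, $\gamma$ vanishes on $Ne_G(v)$ because $G$ is simple, and its support is $Ch_G(v)$. Each of the $n$ levels of the recursion solves polynomially many linear systems of polynomial size.
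\end{proof}

\end{document}
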